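# Optimal Rounding for Pathlet Dictionary Learning: The Covering Threshold Is ln(1/λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

A pathlet dictionary represents trajectories on a network by shared subpaths. Its cost is the dictionary size plus $\lambda$ times the total number of pathlets used. Tang, Peng and Li round a fractional solution to one that covers all trajectories with constant probability, losing a factor of order $(1+1/\lambda)\ln|T|$ on a dataset $T$. This paper gives a deterministic polynomial-time rounding that always covers the trajectories and loses at most $\ln\kappa+\ln(1+\ln\kappa)+2$, where $\kappa\le\min\{1+1/\lambda,|T|\}$. For fixed $\lambda>0$, the loss is bounded independently of the number and length of the trajectories. In the randomized version, the expected representation cost of each trajectory grows by a factor of only $1+o(1)$ as $\lambda\to0$.

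We also prove a matching lower bound. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best cover cannot be approximated within $\ln(1/\lambda)-O(\ln\ln(1/\lambda))$, even when all trajectories are shortest paths in a square grid.

## 1 Introduction

Vehicles on a road network repeat the same stretches of road. A large set of GPS trajectories can therefore be described by a small dictionary of subpaths, called pathlets, and a short list of dictionary entries for each trajectory. Chen et al. [2] posed the choice of this dictionary as an optimization problem. A parameter $\lambda$ balances the dictionary size against the length of the lists, and small values favor compact dictionaries.

Several guarantees are available for this problem and its relatives. Tang, Peng and Li [1] round a convex relaxation entry by entry. Their main theorem states that, with probability at least $1/2-|T|e^{-\theta}$, the result covers every trajectory and costs at most $2\theta(1+1/\lambda)$ times the fractional optimum. The covering pathlets may overlap. Greedy methods in the style of Hochbaum's facility location algorithm [3] lose a logarithm of the input size instead. Agarwal et al. [4] take this approach to subtrajectory clustering. Most recently, Bastan et al. [5, Lemma 3.7] obtain the factor $1+\ln n$ for covering strings of total length $n$ by overlapping words. Single letters are free in their model, but the argument also applies to pathlets. These bounds all grow with the dataset. Storing each trajectory whole avoids this growth, but only guarantees the factor $1+1/\lambda$.

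In this paper, we show that the best possible factor for covering is $(1+o(1))\ln(1/\lambda)$.

The algorithm keeps the rounding probabilities of [1] and makes three changes. All trajectories share one random number per pathlet, each uncovered stretch becomes a single new pathlet, and redundant pathlets are removed. Shared thresholds and rounding with alteration are standard techniques [6, 7], and counting gaps through the intervals that precede them is classical for random arcs [8]. Their use here is that the number of gaps is controlled by the fractional representation cost, for which the objective already pays.

The lower bound needs a new construction. Two subpaths of a trajectory must agree where they overlap, and every fragment of a pathlet is itself a candidate of unit cost. An arbitrary set system therefore cannot be written down directly as a pathlet instance. We encode it by nested paths and let many copies share the cost of the surrounding path segments.

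## 2 Preliminary

**Terminology.** A trajectory is a simple path with at least one edge in a directed graph $G$. The dataset $T$ is a nonempty finite family of trajectories, with repetitions allowed. We write $n$ for their total number of edges and $m$ for the largest number of trajectories through one edge. The candidate set $\overline P$ consists of all subpaths of trajectories that have at least one edge.

**Problem definition.** A *cover* assigns to each $t\in T$ a set of subpaths of $t$ whose union is $t$. Its dictionary is the set of all assigned subpaths. Given $\lambda\ge0$, the goal is to minimize the dictionary size plus $\lambda$ times the number of assignments.

This is the feasibility notion in the main theorem of [1]. It is lossless, since each trajectory is the union of its pathlets. The stricter requirement that these pathlets be edge-disjoint is guaranteed neither there nor here.

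## 3 Methodology

### 3.1 Problem Formulation

Following [1], let $D$ be the edge–candidate incidence matrix and $M$ the edge–trajectory incidence matrix. A *fractional cover* is a matrix $R\in[0,1]^{\overline P\times T}$ such that $DR\ge M$ and $R_{p,t}=0$ unless $p$ is a subpath of $t$. Covers are exactly the binary fractional covers. Define

$$
S(R)=\sum_p\max_t R_{p,t},\qquad k_t(R)=\sum_pR_{p,t},\qquad K(R)=\sum_t k_t(R),
$$

$$
C(R)=S(R)+\lambda K(R).
$$

A fractional cover of minimum cost can be found by a linear program of polynomial size.

The fractional optimum $R^*$ of [1] satisfies $DR^*=M$. A positive entry $R^*_{p,t}$ then forces every edge of $p$ to lie in $t$, so $p$ is a subpath of $t$. Thus $R^*$ is a fractional cover, and all our upper bounds apply to it.

Each row of a fractional cover has at most $m$ nonzero entries, so $K(R)\le mS(R)$. Consequently,

$$
(1+\lambda)K(R)\le\kappa\, C(R),\qquad\text{where}\quad 1\le\kappa:=\frac{1+\lambda}{\lambda+1/m}\le\min\Big\{1+\frac1\lambda,\ m\Big\}. \tag{1}
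$$

### 3.2 Shared Rounding with Gap Filling

**Algorithm 1.** The input is a fractional cover $R$ and a parameter $\theta\ge1$.

1. Draw an independent uniform $U_p\in[0,1)$ for each $p\in\overline P$.
2. For each $t$, set $X_t=\{p:U_p<\theta R_{p,t}\}$.
3. Let $Y_t$ be the set of *gaps* of $t$, that is, its maximal nonempty runs of edges not covered by $X_t$.
4. Let column $t$ of $R^r$ indicate a smallest subfamily of $X_t\cup Y_t$ covering $t$.

The last step is interval covering, which the usual greedy rule solves exactly. Put

$$
\eta(\theta)=\min\Big\{\theta,\ \frac{\theta}{\theta-2\ln\theta}+\frac1\theta\Big\}.
$$

Then $\eta(\theta)\le4$, and $\eta(\theta)\to1$ as $\theta\to\infty$.

**Theorem 1 (Probabilistic Bound).** *For every fractional cover $R$ and every $\theta\ge1$, the output $R^r$ is always a cover, and*

$$
\mathbb E\,S(R^r)\le\theta S(R)+\theta e^{-\theta}K(R), \tag{2}
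$$

$$
\mathbb E\,k_t(R^r)\le\big(\eta(\theta)+\theta e^{-\theta}\big)\,k_t(R)\qquad\text{for every }t\in T. \tag{3}
$$

*In particular,*

$$
\Pr\big[\,C(R^r)\le2\theta(1+\kappa e^{-\theta})\,C(R)\ \text{ and }\ DR^r\ge M\,\big]\ge\tfrac12. \tag{4}
$$

In (4), the factor $1+1/\lambda$ of [1] is damped by $e^{-\theta}$, and $\theta$ no longer has to grow with $|T|$. Choosing $\theta$ and removing the randomness gives the following.

**Corollary 2.** *Given rational $\lambda\ge0$ and a rational fractional cover $R$, a deterministic polynomial-time algorithm finds a cover of cost at most*

$$
\big(\ln\kappa+\ln(1+\ln\kappa)+2\big)\,C(R).
$$

Theorem 1 also shows that only the dictionary size pays the logarithm. As $\lambda\to0$, the choice $\theta=\ln(1/\lambda)+2\ln\ln(1/\lambda)$ has $\theta e^{-\theta}=o(\lambda)$. Hence, uniformly over datasets,

$$
\mathbb E\,C(R^r)\le(1+o(1))\ln(1/\lambda)\,S(R)+(1+o(1))\,\lambda K(R).
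$$

Theorem 1 and Corollary 2 are proved in Appendix A.

### 3.3 Optimality of the Bound

The whole trade-off in (2) is optimal, up to the power of $\theta$ in front of $e^{-\theta}$.

**Theorem 3 (Lower Bound).** *There are absolute constants $c,\alpha_0>0$ such that the following holds for every fixed $\alpha\ge\alpha_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm always returns a cover $R'$ and satisfies*

$$
\mathbb E\,S(R')\le\alpha S(R)+\alpha^{-c}e^{-\alpha}K(R)\qquad\text{for every cover }R. \tag{5}
$$

*This holds even when $G$ is a square grid and every trajectory moves only rightward and upward.*

**Corollary 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every sufficiently small fixed $\lambda>0$, the minimum cost of a cover cannot be approximated in polynomial time within*

$$
\ln(1/\lambda)-(c+1)\ln\ln(1/\lambda).
$$

*For $\lambda=0$, it cannot be approximated within any constant.*

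Indeed, an $\alpha$-approximation returns a cover with $\mathbb E\,S(R')\le\alpha S(R)+\alpha\lambda K(R)$ for every cover $R$. This implies (5) whenever $\lambda\le\alpha^{-c-1}e^{-\alpha}$, which holds in both cases. Theorem 3 is proved in Appendix B.

## 4 Comparison with Previous Work

The table lists worst-case guarantees for producing a cover. The second row follows from (1) and $K(R)\ge|T|$.

| Method | Approximation factor |
|---|---|
| Independent rounding [1] | $2\theta(1+1/\lambda)$, with $\theta>\ln(2\lvert T\rvert)$ |
| Storing every trajectory whole | $\kappa$ |
| Greedy covering [3, 5] | $1+\ln n$ |
| **Corollary 2** | $\ln\kappa+\ln(1+\ln\kappa)+2$ |
| **Lower bound, Corollary 4** | $\ln(1/\lambda)-O(\ln\ln(1/\lambda))$ |

For example, take $\lambda=0.1$, as in the experiments of [1], and $|T|=10^4$. The first factor exceeds $217$. Algorithm 1 with $\theta=3$ has expected factor at most $3(1+11e^{-3})<4.7$, for a dataset of any size.

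The first row quotes [1] as stated. Its union bound has one event per nonzero entry of $M$, so that proof supports $n$ in place of $|T|$. Our proofs do not use it.

## 5 Conclusion and Future Work

We have determined the approximation threshold for covering trajectories by pathlets. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it is $\ln(1/\lambda)\pm O(\ln\ln(1/\lambda))$ as $\lambda\to0$, both on general networks and for shortest paths on grids.

Two questions remain. The first is whether a polylogarithmic factor in $1/\lambda$ is possible when overlaps are forbidden. The second is whether fractional solutions satisfying the equality $DR=M$ admit better rounding than general fractional covers. Theorem 3 compares against overlapping covers and does not exclude this.

## Appendix A. Proof of Probabilistic Bound

Write $k_t=k_t(R)$. For a family $\mathcal A$ of candidates, put $w_t(\mathcal A)=\sum_{p\in\mathcal A}R_{p,t}$. For fixed $t$, the events $p\in X_t$ are independent, so

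$$
\Pr[X_t\cap\mathcal A=\emptyset]=\prod_{p\in\mathcal A}\big(1-\min\{1,\theta R_{p,t}\}\big)\le e^{-\theta w_t(\mathcal A)}. \tag{6}
$$

In particular, $X_t$ misses a given edge of $t$ with probability at most $e^{-\theta}$.

**Step 1 of proof: the gaps.** For a subpath $p$ of $t$ that does not contain the last edge of $t$, let $p^+$ be the next edge of $t$. A gap starts either at the first edge of $t$ or at $p^+$ for some $p\in X_t$. Hence $|Y_t|\le g_t$, where

$$
g_t=\mathbf 1[X_t\text{ misses the first edge}]+\sum_p\mathbf 1[p\in X_t\text{ and }X_t\text{ misses }p^+].
$$

Since $p$ does not contain $p^+$, the two conditions in each summand are independent. The pathlets containing the last edge have total weight at least $1$ and do not occur in the sum. Therefore

$$
\mathbb E\,g_t\le e^{-\theta}\big(1+\theta(k_t-1)\big)\le\theta e^{-\theta}k_t. \tag{7}
$$

**Step 2 of proof: the dictionary.** A candidate $p$ belongs to $\bigcup_tX_t$ exactly when $U_p<\theta\max_tR_{p,t}$. Thus $\mathbb E\,|\bigcup_tX_t|\le\theta S(R)$. Every other dictionary entry is a gap, so (7) gives (2).

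**Step 3 of proof: the representations.** We have $k_t(R^r)\le|X_t|+g_t$ and $\mathbb E|X_t|\le\theta k_t$. This proves (3) when $\eta(\theta)=\theta$, including the case $\theta=1$.

For $\theta>1$, put $\delta=2\ln\theta/\theta\in(0,1)$. For a subpath $I$ of $t$, let $\mathcal A(I)$ be the subpaths of $t$ containing $I$. Let $\mathcal E(I)$ be those whose last edge lies in $I$. Partition the edges of $t$ from left to right into blocks $I$, each as long as possible subject to $w_t(\mathcal A(I))\ge\delta$. A single edge always satisfies this condition.

The pathlets containing the first edge of a block $I$ have weight at least $1$. By maximality, those among them that continue beyond $I$ have weight less than $\delta$. Hence $w_t(\mathcal E(I))\ge1-\delta$. Since $\sum_Iw_t(\mathcal E(I))=k_t$, there are at most $k_t/(1-\delta)$ blocks.

Define

$$
V_I=\mathbf 1[X_t\cap\mathcal A(I)=\emptyset]\cdot\big|X_t\cap(\mathcal E(I)\setminus\mathcal A(I))\big|.
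$$

At most $1+V_I$ members of $X_t$ are needed to cover everything that $X_t$ covers in $I$. If some member contains $I$, that member suffices. Otherwise, keep the $V_I$ members that end in $I$. All other members meeting $I$ intersect it in suffixes, so it suffices to keep one with the longest suffix.

The two factors of $V_I$ depend on disjoint sets of variables. By (6),

$$
\mathbb E\,V_I\le e^{-\theta\delta}\,\theta\,w_t(\mathcal E(I))=w_t(\mathcal E(I))/\theta.
$$

Summing over blocks and adding the gaps gives

$$
\mathbb E\,k_t(R^r)\le\Big(\frac1{1-\delta}+\frac1\theta+\theta e^{-\theta}\Big)k_t.
$$

This completes the proof of (3).

**Step 4 of proof: total cost and derandomization.** Let

$$
\Phi=\Big|\bigcup_tX_t\Big|+\lambda\sum_t|X_t|+(1+\lambda)\sum_tg_t.
$$

Then $C(R^r)\le\Phi$. By (1) and (7),

$$
\mathbb E\,\Phi\le\theta(1+\kappa e^{-\theta})\,C(R).
$$

Markov's inequality gives (4), which proves Theorem 1.

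The variable $\Phi$ is a weighted sum of polynomially many indicators. Each indicates a conjunction of threshold conditions on distinct variables $U_p$, so its conditional expectation is an explicit product. The thresholds split the range of each $U_p$ into at most $|T|+1$ intervals. For rational $\theta$, we fix the variables one at a time, always choosing an interval that minimizes the conditional expectation of $\Phi$. In polynomial time, this yields an outcome with $\Phi\le\mathbb E\,\Phi$.

Finally, let $u=1+\ln\kappa$ and $\theta_0=u+\ln u$, and choose a rational $\theta\in[\theta_0,\theta_0+0.4]$. The function $\theta e^{-\theta}$ decreases for $\theta\ge1$, so

$$
\kappa\theta e^{-\theta}\le\frac{u+\ln u}{eu}\le\frac{1+1/e}{e}<0.6.
$$

The factor is therefore at most $\theta_0+1$, which proves Corollary 2. ∎

## Appendix B. Proof of Lower Bound

We use one external result, due to Chlebík and Chlebíková [9] and based on [10, 11].

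**Fact.** *There are constants $c_0>0$ and $\Delta_0$ such that, for every integer $\Delta\ge\Delta_0$, it is NP-hard to approximate minimum dominating set in graphs of maximum degree at most $\Delta$ within $\ln\Delta-c_0\ln\ln\Delta$.*

Set $c=c_0+4$, and suppose that an algorithm satisfies (5). Define the constants

$$
\Delta=\lceil\alpha^{c_0+1}e^\alpha\rceil,\qquad d=\lceil\alpha(2+\ln(\Delta+1))\rceil,\qquad\Lambda=d(\Delta+1),
$$

$$
J=\lceil\alpha\Lambda\rceil,\qquad h=J(\Delta^2+1).
$$

For large $\alpha$, we have $\ln\Delta\le2\alpha$ and $\Lambda=O(\alpha^{c_0+3}e^\alpha)$. We can therefore choose $\alpha_0$ so that $\alpha\ge6$, $\Delta\ge\Delta_0$, and

$$
\ln\Delta-c_0\ln\ln\Delta\ge\alpha+7,\qquad3\Lambda\alpha^{-c}e^{-\alpha}\le1. \tag{8}
$$

Let $H$ be a graph with $\nu$ vertices, maximum degree at most $\Delta$, and domination number $\gamma$. Write $N[v]$ for the closed neighborhood of $v$, and note that $\nu\le(\Delta+1)\gamma$. We will find a dominating set of size at most $(\alpha+7)\gamma$ with probability at least $0.8$.

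**Step 1 of proof: a random set system.** We copy and subsample the instance, in the spirit of the degree reduction in [11]. We also give the elements positions, which will let us arrange the sets along paths.

Put $Z=10\nu J\Lambda^2$ and $Q=Z^h$. Both are polynomial in $\nu$. For $0\le\ell\le h$, an *$\ell$-cell* is an interval $[iZ^\ell,(i+1)Z^\ell)\subseteq[0,Q)$ with $i$ an integer.

Greedily choose a coloring $\chi:V(H)\to\{1,\dots,\Delta^2+1\}$ in which distinct vertices at distance at most two have different colors. The system has the following parts.

- There is a *row* $r=(v,i)$ for each $v\in V(H)$ and $1\le i\le dQ$.
- Each row $r$ has $J$ *elements* $(r,j)$, one for each *copy* $j\in\{1,\dots,J\}$.
- There is a *set* $(x,j,y)$ for each $x\in V(H)$, each copy $j$, and each integer $y\in[0,Q)$. Its *level* is $\ell(x,j)=(j-1)(\Delta^2+1)+\chi(x)$.

Each row $r=(v,i)$ independently draws a uniform integer position $z_r\in[0,Q)$. Then, for every $j$ and every $x\in N[v]$, it independently draws a uniform integer $y$ from the $\ell(x,j)$-cell containing $z_r$. The element $(r,j)$ is put into the set $(x,j,y)$.

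A row meets at most one set of each level, and a set contains at most one element of each row. All rows meeting a given set of level $\ell$ have positions in the same $\ell$-cell.

Two rows *collide* if they meet the same set, of some level $\ell$, and have positions in the same $(\ell-1)$-cell. For fixed $(x,j)$, at most $\Lambda Q$ rows are eligible. Each pair collides through $(x,j)$ with probability $(Z^{\ell-1}/Q)Z^{-\ell}=1/(QZ)$. The expected number of collisions is thus at most

$$
\nu J\,\frac{(\Lambda Q)^2}{2QZ}=\frac Q{20}.
$$

With probability at least $0.95$, deleting one row per collision removes at most $Q$ rows. We assume this and perform the deletion.

**Step 2 of proof: set covers yield dominating sets.**

**Lemma 1.** *With probability at least $0.95$, the following holds for every copy $j$. Given any family $\mathcal F$ of sets of copy $j$ that covers all its elements, including deleted ones, we can find in polynomial time a dominating set of $H$ of size at most*

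$$
(1+1/\alpha)\,|\mathcal F|/Q+\gamma/\alpha.
$$

**Proof of Lemma 1.** Fix $j$, and fix a family $\mathcal F$ of set names before the random draws. Let $f_x(z)$ be the fraction of integers $y$ in the $\ell(x,j)$-cell of $z$ for which $(x,j,y)\in\mathcal F$. For a uniform integer $z\in[0,Q)$, define

$$
\pi_v=\mathbb E_z\prod_{x\in N[v]}(1-f_x(z)),\qquad\pi=\sum_v\pi_v.
$$

Choose $z$ uniformly, select each vertex $x$ independently with probability $f_x(z)$, and add all undominated vertices. This gives a dominating set of expected size $|\mathcal F|/Q+\pi$. Trying every $z$ and using conditional expectations finds one of at most that size.

Put $s=\max\{|\mathcal F|,\gamma Q\}$, and call $\mathcal F$ *bad* if $\pi>s/(\alpha Q)$. Every family that is not bad gives the claimed bound.

In the random set system, $\mathcal F$ misses the element $((v,i),j)$ with probability $\pi_v$, independently over rows. A bad family therefore covers copy $j$ with probability at most

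$$
e^{-dQ\pi}\le e^{-ds/\alpha}\le\big(e^2(\Delta+1)\big)^{-s}.
$$

For each integer $s$ with $\gamma Q\le s\le\nu Q$, the number of families of size at most $s$ is at most

$$
(e\nu Q/s)^s\le\big(e(\Delta+1)\big)^s.
$$

The probability that some bad family covers its copy is thus at most $J\sum_{s\ge Q}e^{-s}\le2Je^{-Q}<0.05$. ∎

**Step 3 of proof: the trajectories.** We first build sequences of symbols, each symbol carrying a real *key*. For each surviving row $r$, create symbols $a_r$ and $b_r$ with keys $z_r+0.1$ and $z_r+0.3$. For each element $u$ of that row, create a symbol $o_u$ with key $z_r+0.2$. Initialize the sequences $A_r=(a_r)$ and $B_r=(b_r)$.

Process the levels $\ell=1,\dots,h$ in order. Let $\sigma$ be a set of level $\ell$ with surviving elements $u_1,\dots,u_s$, where $s\ge1$. Let their rows be $r_1,\dots,r_s$, listed by increasing position. Form

$$
W_\sigma=(A_{r_1}o_{u_1}B_{r_1})\ \#_{\sigma,2}\ (A_{r_2}o_{u_2}B_{r_2})\ \cdots\ \#_{\sigma,s}\ (A_{r_s}o_{u_s}B_{r_s}).
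$$

Each *separator* $\#_{\sigma,i}$ is a new symbol. Its key is the left endpoint of the $(\ell-1)$-cell containing $z_{r_i}$. For each $i$, replace $A_{r_i}$ and $B_{r_i}$ by the parts of $W_\sigma$ before and after the displayed $o_{u_i}$. Sets of the same level involve disjoint rows, so these updates do not interfere.

For an element $u$ of row $r$, let $t_u^\ell$ be the sequence $A_ro_uB_r$ after level $\ell$, and put $t_u=t_u^h$. The following properties hold.

- **(a)** The keys along $t_u^\ell$ strictly increase and lie in the interior of the $\ell$-cell containing $z_r$.
- **(b)** The sequence $t_u^\ell$ is exactly the part of $t_u$ whose keys lie in that interior.
- **(c)** For $\ell\ge1$, the symbols of $t_u^\ell$ whose keys are integer multiples of $Z^{\ell-1}$ are exactly the separators of the level-$\ell$ set meeting $r$. If there is no such set, then $t_u^\ell=t_u^{\ell-1}$.
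- **(d)** If $u\in\sigma$, then $W_\sigma$ is a contiguous part of $t_u$.

Property (a) is clear for $\ell=0$. Inductively, the absence of collisions places the bracketed blocks of $W_\sigma$ in the interiors of distinct, increasing $(\ell-1)$-cells of one $\ell$-cell. The separators lie between these blocks, at cell endpoints. This proves (a) and (c). Later updates only extend $A_r$ to the left and $B_r$ to the right, by symbols whose keys lie outside the interior of the current cell. This proves (b) and (d).

Now number all symbols in order of key, breaking ties arbitrarily, and place symbol number $i$ at the grid point $(i,i)$. Join consecutive symbols $i<i'$ of a sequence by the route

$$
(i,i)\to(i',i)\to(i',i').
$$

This route meets the diagonal only at its ends. By (a), each $t_u$ becomes a path moving only rightward and upward, whose diagonal points are precisely its symbols. These paths form the dataset $T$.

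There are polynomially many symbols, and no sequence repeats one. The construction therefore takes polynomial time.

**Step 4 of proof: a cheap cover exists.** Fix a minimum dominating set of $H$. Take the paths $W_\sigma$ for all $\sigma=(x,j,y)$ that have a surviving element and have $x$ in this dominating set. Also take all final paths $A_r$ and $B_r$, omitting any that have no edge.

Every surviving element $u$, in row $r$, belongs to one of the chosen sets $\sigma$. By (d), $W_\sigma$ is a subpath of $t_u$, and it contains $a_ro_ub_r$. Hence $A_r$, $W_\sigma$ and $B_r$ cover $t_u$.

There are at most $\nu dQ\le\Lambda\gamma Q$ rows. This cover $R$ therefore satisfies

$$
S(R)\le JQ\gamma+2\Lambda Q\gamma\le(1+2/\alpha)JQ\gamma,\qquad K(R)\le3\Lambda JQ\gamma.
$$

By (5) and (8), the assumed algorithm returns a cover with

$$
\mathbb E\,S(R')\le(\alpha+3)JQ\gamma. \tag{9}
$$

**Step 5 of proof: every dictionary yields a set cover.** Say that a pathlet $p$ *serves* an element $u$ if $p$ is a subpath of $t_u$ and contains $o_u$. In any cover, each surviving element is served by a dictionary pathlet, because the edge entering $o_u$ must be covered.

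**Lemma 2.** *All elements served by one pathlet belong to a common set.*

**Proof of Lemma 2.** Let $U$ be the elements served by $p$. The claim is immediate if $|U|\le1$, so suppose that $|U|\ge2$.

The symbols $o_u$ with $u\in U$ all lie on $p$. By (a), their keys are distinct, and so are the positions of their rows. Let $\ell\ge1$ be the least level at which these positions lie in one cell. Let $p'$ be the sequence of symbols on $p$ from the first of these $o_u$ to the last. By (b), $p'$ is a contiguous part of $t_u^\ell$ for every $u\in U$.

By minimality of $\ell$, the sequence $p'$ meets the interiors of two different $(\ell-1)$-cells. Thus the row of each $u\in U$ meets a set $\sigma(u)$ of level $\ell$, and $p'$ contains a separator of $\sigma(u)$. This separator also lies in $t_{u'}^\ell$ for every $u'\in U$. By (c), it is a separator of $\sigma(u')$. Hence all the sets $\sigma(u)$ equal one set $\sigma$.

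It remains to show that $\sigma$ contains each $u\in U$ itself, rather than another element of its row $r$. Let $\bar u$ be the element of $r$ in $\sigma$. Choose $u'\in U$ from a different row. The sequence $t_{u'}^\ell$ contains the block of row $r$ exactly as it appears in $W_\sigma$, so it contains $o_{\bar u}$. It also contains $o_u$, which lies on $p'$. These two symbols have the same key, so (a) gives $u=\bar u\in\sigma$. ∎

Thus a cover $R'$ yields, in polynomial time, at most $S(R')$ sets that cover all surviving elements.

**Step 6 of proof: conclusion.** By (9) and Markov's inequality, one run of the algorithm has $S(R')\le(\alpha+4)JQ\gamma$ with probability at least $1/(\alpha+4)$. The best of $O(\alpha)$ runs does so with probability at least $0.9$.

By Step 5, the surviving elements of some copy are then covered by at most $(\alpha+4)Q\gamma$ sets of that copy. Adding one set per deleted row gives a family $\mathcal F$ that covers the whole copy and has $|\mathcal F|\le(\alpha+5)Q\gamma$. Lemma 1 turns it into a dominating set of size at most

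$$
\big((1+1/\alpha)(\alpha+5)+1/\alpha\big)\gamma\le(\alpha+7)\gamma.
$$

The total failure probability is at most $0.05+0.05+0.1=0.2$. By (8) and the Fact, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$, which proves Theorem 3. ∎
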